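\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{ass}{Assumption}
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{S\arabic{lem}}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\mean}{\mathbb{E}}

\title{\bf A Short Proof of Detection Consistency for the Binary and Re-Search Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The binary and re-search (BiRS) algorithm of Zhang, Wang and Yao locates signal regions in a high-dimensional mean difference by testing nested segments against critical values that change with the data. We give a short proof that it controls the size and recovers all signal regions in the Jaccard index. The dimension may grow exponentially, the number of regions may diverge, and the signal strength may decay from one region to the next. The proof reduces the search to two deterministic facts: BiRS selects every block that a step-down test rejects, and it selects no block that is accepted when tested alone. A scalar tail bound and a union bound then give the detection results, with explicit constants. The original theorems are formally stated in a supplement that we could not consult, so our statements follow the authors' published descriptions of them.
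\end{abstract}

\noindent{\it Keywords:} family-wise error rate, Jaccard index, multiplier bootstrap, step-down test

\section{Introduction}\label{sec:intro}

Genetic variants associated with a disease often occur in stretches of the genome whose positions and lengths are unknown. Scan methods look for these stretches by comparing many windows with one threshold. \citet{Jeng10} studied this approach for independent observations, and \citet{Li22} developed a quadratic scan for correlated variants. \citet{ZWY25} proposed the binary and re-search (BiRS) algorithm as a faster alternative. It halves significant segments repeatedly, erases what it finds, and starts again. Each step uses the distribution and correlation-free (DCF) test of \citet{Xue20}, which rests on the Gaussian approximations of \citet{CCK13,CCK17}.

The main theoretical result of \citet{ZWY25} is detection consistency: with probability tending to one, every true region is matched by an estimated region of almost the same extent. It is accompanied by a size guarantee and a coverage guarantee under decaying signal strength. Related results were obtained for generalized linear models by \citet{WZY25} and for spatial interference by \citet{ZYY24}. We know of no proof outside this line of work. The apparent difficulty is that the segments tested at each step, and hence the critical value, depend on all earlier decisions.

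In this paper we show that the distribution of these decisions is never needed. The argument has three advantages. First, the whole algorithm is handled by one deterministic lemma, so no error probability accumulates over the levels of the tree and nothing is conditioned on the history of the search. Secondly, coverage needs no Gaussian approximation. It follows from an elementary inequality for one coordinate, and fails with probability at most $17n^{-3}$ however many regions there are. Thirdly, dependence between coordinates enters only once, through ordinary DCF tests on fixed blocks next to each region. We use no lemma of \citet{ZWY25}. The only external result behind Theorems~\ref{thm:size}--\ref{thm:jac} is the validity of a single DCF test on a fixed set of coordinates.

The ingredients have clear precedents. Monotonicity of critical values is the standard tool for step-down tests \citep{Holm79,RW05,GS10}, and \citet{CCK13} combine it with the multiplier bootstrap. The decrease of the BiRS critical values was pointed out by its authors, and \citet{ZYY24} study BiRS and the step-down test side by side. Bounding the Jaccard index by counting falsely included neighboring segments is also their idea; see the discussion of Theorem~3 in \citet{WZY25}. Our contribution is the reduction in Lemma~\ref{lem:det} and the short derivation that it permits.

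One limitation concerns the comparison with the original. Theorems S1--S3 of \citet{ZWY25} and their proofs are in a supplement that was not available to us. We formulate the results from Sections 2 and 3.1 of that article, the conditions of \citet{Xue20}, and the discussion just cited. The theorems below are proved in full as stated, but we cannot certify that our weak-dependence condition and our constants coincide with the original ones. For this reason the basic detection bound, Theorem~\ref{thm:jac}(a), is proved without any dependence condition.

Section~\ref{sec:method} describes the algorithm, Section~\ref{sec:theory} states its guarantees, and Section~\ref{sec:dis} contains a discussion. All lemmas and proofs are in the Supplementary Material at the end of this paper.

\section{The Method: Binary and Re-Search (BiRS)}\label{sec:method}

\subsection{Review of the DCF test}

Let $X_1,\dots,X_n,Y_1,\dots,Y_m$ be independent vectors in $\mathbb{R}^p$, not necessarily identically distributed, with $\mean X_i=\mu^X$ and $\mean Y_i=\mu^Y$. Write $\mu=\mu^X-\mu^Y$ and $[p]=\{1,\dots,p\}$, and fix $\alpha\in(0,1)$. With independent standard normal multipliers $e_1,\dots,e_{n+m}$, independent of the data, put
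\[
Z=\sqrt n(\bar X-\bar Y),\qquad
Z^e=\frac1{\sqrt n}\sum_{i=1}^n e_i(X_i-\bar X)-\frac{\sqrt n}{m}\sum_{i=1}^m e_{n+i}(Y_i-\bar Y).
\]
The DCF test on a set $A\subseteq[p]$ rejects when $T(A)>c(A)$, where
\[
T(A)=\max_{j\in A}|Z_j|,\qquad
c(A)=\inf\Big\{t:\prob_e\Big(\max_{j\in A}|Z^e_j|\le t\Big)\ge1-\alpha\Big\}.
\]
Here $\prob_e$ is probability given the data, and $T(\emptyset)=c(\emptyset)=0$. Like \citet{ZWY25}, we work with the exact bootstrap quantile. By definition,
\begin{equation}\label{eq:mono}
A\subseteq A'\quad\Longrightarrow\quad T(A)\le T(A')\quad\text{and}\quad 0\le c(A)\le c(A').
\end{equation}

The signal regions $I_1^*,\dots,I_\ell^*$ are the maximal intervals on which $\mu_j\ne0$, and $L_k=|I_k^*|$. They may be numbered in any order, for example from strongest to weakest. A set is \emph{null} if $\mu$ vanishes on it.

\subsection{Binary splitting}

Fix an integer $s\ge0$ with $2^s<p$. Starting from the root $[p]$, split each interval $v$ with $|v|>2^s$ into its first $\lfloor|v|/2\rfloor$ points and the remainder. This defines a non-random binary tree. We call its leaves \emph{blocks}. They partition $[p]$ and have lengths between $2^{s-1}$ and $2^s$.

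Let $U$ be a union of blocks, representing the coordinates not yet erased. A \emph{search on $U$} starts with the root as its only active node and repeats the following steps until no node is active.
\begin{enumerate}
\item Let $A$ be the intersection of $U$ with the union of the active nodes.
\item An active node $v$ \emph{passes} if $T(v\cap U)>c(A)$.
\item Passing blocks are \emph{selected}. The children of the other passing nodes become the new active nodes.
\end{enumerate}
The test at the root is the global test on $U$. Intersecting with $U$ is the same as setting the other data columns to zero, since a zero column gives $Z_j=Z_j^e=0$.

\subsection{Re-search with rearrangement}

Let $U_0=[p]$, and obtain $U_t$ from $U_{t-1}$ by deleting the blocks selected by the search on $U_{t-1}$. The algorithm stops at the first search whose root does not pass, and $U_t$ is constant from then on. Lemma~\ref{lem:det} shows that this always happens. The estimated regions are the maximal intervals in the union of all selected blocks.

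The original bound on the computational cost is a count of nodes and levels.

\begin{prop}\label{prop:cost}
Let $p$ be a power of two. If the algorithm stops at the $M$th re-search, it computes at most $(M+1)(p/2^{s-1}+\log_2p-s)$ statistics and critical values in total.
\end{prop}

\section{Theoretical Guarantees}\label{sec:theory}

Limits are taken as $n\to\infty$. The quantities $m,p,s,\ell$ and the distributions may all vary with $n$.

\subsection{Size analysis}

The first three assumptions are those of \citet[Theorem 3]{Xue20}.

\begin{ass}\label{a:ratio}
There are constants $0<c_1<c_2<1$ with $c_1<n/(n+m)<c_2$.
\end{ass}

\begin{ass}\label{a:mom}
There is $B=B_{n,m}\ge1$ such that, for all $i$, $j$ and $r=1,2$,
\[
\frac1n\sum_{i=1}^n\mean|X_{ij}-\mu_j^X|^{2+r}\le B^r,\qquad
\mean\exp(|X_{ij}-\mu_j^X|/B)\le2,
\]
and likewise for the second sample. Moreover, $n\operatorname{Var}(\bar X_j)+m\operatorname{Var}(\bar Y_j)$ is bounded below by a positive constant, uniformly in $j$.
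\end{ass}

\begin{ass}\label{a:dim}
$B^2\log^7(pn)/n\to0$.
\end{ass}

Under these assumptions, Theorem~3 of \citet{Xue20} states that $\prob\{\|Z-\sqrt n\mu\|_\infty\le c([p])\}$ differs from $1-\alpha$ by at most
\[
\varepsilon_n=C\{B^2\log^7(pn)/n\}^{1/6},
\]
where $C$ depends only on the constants in the assumptions. Every subvector satisfies the same assumptions. Hence
\begin{equation}\label{eq:dcf}
\big|\prob\{T(A)>c(A)\}-\alpha\big|\le\varepsilon_n
\quad\text{for every non-random, nonempty null set }A.
\end{equation}

\begin{thm}[Size]\label{thm:size}
Suppose that Assumptions~\ref{a:ratio}--\ref{a:dim} hold.
\begin{enumerate}
\item[(a)] If $\mu=0$, the probability that any test in the algorithm rejects equals the probability that a region is reported, and lies within $\varepsilon_n$ of $\alpha$.
\item[(b)] For any $\mu$, test a non-random family of segments against the critical value of their union. The probability of rejecting some null segment is at most $\alpha+\varepsilon_n$.
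\end{enumerate}
\end{thm}

\subsection{Detection accuracy}

Let $p_k=p-\sum_{i<k}L_i$ be the dimension left after the first $k-1$ regions are erased. Fix $\gamma\ge3$, and put
\[
K=6\Big(\frac{\gamma}{1-c_2}\Big)^{1/2},\qquad
\delta_n=10\,n^{-\gamma}\sum_{k=1}^\ell p_k^{1-\gamma}.
\]
The $p_k$ are distinct positive integers, so $\delta_n\le10n^{-\gamma}\pi^2/6\le17n^{-\gamma}$.

\begin{ass}\label{a:signal}
For every $k$ and every block $b$ that meets $I_k^*$,
\[
\max_{j\in b}|\mu_j|\ge K\{B\log(p_kn)/n\}^{1/2}.
\]
\end{ass}

Thus one strong coordinate per block suffices, and the required strength decreases with $k$.

\begin{thm}[Coverage]\label{thm:cover}
Suppose that Assumptions~\ref{a:ratio}--\ref{a:signal} hold. For large $n$, with probability at least $1-\delta_n$, the first $k$ searches erase $I_1^*,\dots,I_k^*$ for every $k\le\ell$. In particular, every signal region lies in an estimated region.
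\end{thm}

Let $\hat I_k$ be the estimated region containing $I_k^*$, or the empty set if there is none. Accuracy is measured by the Jaccard index $\mathcal J(I,I')=|I\cap I'|/|I\cup I'|$. Let $D_k$ be the number of coordinates between $I_k^*$ and the nearest other signal region, with $D_1=\infty$ if $\ell=1$. For a block $b$, let
\[
E_b=\{T(b)>c(b)\}
\]
be the event that $b$ is rejected when tested alone. This event involves only the data columns in $b$ and makes no reference to the algorithm.

\begin{ass}[Weak dependence]\label{a:dep}
There are constants $C_0>0$ and $0<\lambda<1/\alpha$ such that, for every $r$ and all consecutive null blocks $b_1,\dots,b_r$,
\[
\prob(E_{b_1}\cap\dots\cap E_{b_r})\le C_0\lambda^r\,\prob(E_{b_1})\cdots\prob(E_{b_r}).
\]
\end{ass}

Given a positive integer $R_k$, the \emph{left flank} of $I_k^*$ consists of the $R_k$ blocks immediately preceding the first block that meets $I_k^*$. The \emph{right flank} is defined symmetrically. A side with fewer than $R_k$ blocks has no flank. Let $\mathcal F_k$ be the set of flanks of $I_k^*$, so that $|\mathcal F_k|\le2$.

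\begin{thm}[Detection consistency]\label{thm:jac}
Suppose that Assumptions~\ref{a:ratio}--\ref{a:signal} hold and $n$ is large. For positive integers $R_k$ with $(R_k+1)2^s\le D_k$, let $\mathcal G$ be the event that $\hat I_1,\dots,\hat I_\ell$ are distinct and
\[
I_k^*\subseteq\hat I_k,\qquad
\mathcal J(\hat I_k,I_k^*)\ge1-\frac{2R_k2^s}{L_k},\qquad k=1,\dots,\ell.
\]
\begin{enumerate}
\item[(a)] Under arbitrary dependence between coordinates,
\[
\prob(\mathcal G)\ge1-\delta_n-\sum_{k=1}^\ell\sum_{F\in\mathcal F_k}\prob\Big(\bigcap_{b\in F}E_b\Big).
\]
\item[(b)] Under Assumption~\ref{a:dep},
\[
\prob(\mathcal G)\ge1-\delta_n-2C_0\sum_{k=1}^\ell\{\lambda(\alpha+\varepsilon_n)\}^{R_k}.
\]
\item[(c)] Under Assumption~\ref{a:dep}, if $2^s\log(\ell+1)=o\{\min_k\min(L_k,D_k)\}$, then
\[
\min_{k\le\ell}\mathcal J(\hat I_k,I_k^*)\to1\quad\text{in probability.}
\]
\end{enumerate}
\end{thm}

There is no upper limit on the lengths of the regions, and the gaps may be much shorter than the regions. When the gaps are at least of the order of $L_{\min}=\min_kL_k$, the condition in (c) is $2^s=o\{L_{\min}/\log(\ell+1)\}$. This is the requirement in Theorem~3 of \citet{WZY25}, and our $\lambda\alpha$ plays the role of the base $\alpha/(2\tilde\alpha)$ in their bound. Part (a) uses only that $E_b$ contains the event that $b$ is selected. It therefore remains valid for any other events with this property, including the selection events themselves.

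\begin{rem}\label{rem:boundary}
Assumption~\ref{a:signal} can be dropped for the blocks that straddle an endpoint. Suppose that every $L_k\ge2^{s+1}$, and impose it, with $\sqrt2K$ in place of $K$, only on blocks contained in $I_k^*$. Let $I_k^\circ$ be their union, and let $\hat I_k$ be the estimated region containing $I_k^\circ$. Then Theorem~\ref{thm:jac} holds with $I_k^\circ\subseteq\hat I_k$ in place of $I_k^*\subseteq\hat I_k$, and with the same bound on $\mathcal J(\hat I_k,I_k^*)$.
\end{rem}

\subsection{Examples of weak dependence}

By \eqref{eq:dcf}, $\prob(E_b)\to\alpha$ uniformly over null blocks. Consequently, any bound of the form $\prob(E_{b_1}\cap\dots\cap E_{b_r})\le C_0\rho^r$ with fixed $\rho<1$ implies Assumption~\ref{a:dep} for large $n$, with any $\lambda\in(\rho/\alpha,1/\alpha)$. The assumption thus asks only for geometric decay at some rate. The next result verifies it from the distribution of the data, and is not needed for the theorems.

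\begin{prop}\label{prop:dep}
Suppose that Assumptions~\ref{a:ratio}--\ref{a:dim} hold, and let $q$ be a positive integer. Assume one of the following.
\begin{enumerate}
\item[(i)] In each observation, two sets of coordinates at distance greater than $(q-1)2^{s-1}$ are independent.
\item[(ii)] Each observation is Gaussian, and its covariance matrix $\Sigma$ satisfies $\Sigma\preceq q\Sigma^{\rm bl}$, where $\Sigma^{\rm bl}$ keeps only the entries within blocks.
\end{enumerate}
Then $\prob(E_{b_1}\cap\dots\cap E_{b_r})\le(\alpha+\varepsilon_n)^{r/q}$ for consecutive null blocks. If $q$ is fixed, Assumption~\ref{a:dep} holds for large $n$.
\end{prop}

For Gaussian observations, (ii) holds whenever the condition number of $\Sigma$ is at most $q$. It allows correlation at every distance, and covers the model $\Sigma_{jk}=0.9^{|j-k|}$ simulated by \citet{ZWY25}.

\section{Discussion}\label{sec:dis}

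The guarantees of BiRS follow from the order relations \eqref{eq:mono} and from estimates on fixed sets of coordinates. The proofs of Theorems~\ref{thm:cover} and~\ref{thm:jac}(a) use neither \eqref{eq:dcf} nor the lower variance bound, and they need only $B\log^3(pn)=o(n)$ in place of Assumption~\ref{a:dim}. Lemma~\ref{lem:det} applies to any maximum statistic with monotone nonnegative critical values. This includes Monte Carlo quantiles computed from common multiplier draws.

We close with two limits on what can be proved. First, some restriction on dependence is necessary at a fixed level $\alpha$. Suppose that all null columns are identical. Then all nonempty null sets have the same statistic and the same critical value. With probability tending to $\alpha$ that test rejects, and once the signals are erased the algorithm goes on to select all of $[p]$.

Secondly, Theorem~\ref{thm:size}(b) does not extend to families chosen by the search when signals are present. Take $p=8$, $s=0$, independent normal coordinates of unit variance, and a fixed signal at coordinate~1. Until a null node passes, the first search compares $\{5,6,7,8\}$, $\{3,4\}$ and $\{2\}$ with the critical values for $8$, $4$ and $2$ coordinates. In the limit these comparisons are independent, and each accepts with probability $(1-\alpha)^{1/2}$. A passing null node always yields a selected null block, because later critical values in the search are no larger. So the first search selects a null block with limiting probability $1-(1-\alpha)^{3/2}>\alpha$. Accordingly, Theorem~\ref{thm:jac} concerns the estimated regions that match true ones, and does not exclude additional ones.

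\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Key Lemmas}

\begin{lem}\label{lem:det}
For every data set and every block $b$, the following hold.
\begin{enumerate}
\item[(i)] If $b\subseteq U_{t-1}$ and $T(b)>c(U_{t-1})$, then the search on $U_{t-1}$ selects $b$.
\item[(ii)] If $b$ is ever selected, then $T(b)>c(b)$.
\end{enumerate}
Moreover, every search whose root passes erases a block, so the algorithm terminates.
\end{lem}

\begin{proof}
(i) By \eqref{eq:mono}, all critical values in this search are at most $c(U_{t-1})$, and all nodes containing $b$ have statistic at least $T(b)$. So the nodes on the path from the root to $b$ pass one after another.

(ii) At the step where $b$ is selected, $T(b\cap U)>c(A)\ge0$. Hence $b$ meets $U$, and so $b\subseteq U$. As $b$ is active, $b\subseteq A$, and therefore $T(b)>c(A)\ge c(b)$.

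Finally, if $T(U_{t-1})>c(U_{t-1})$, apply (i) to a block in $U_{t-1}$ attaining $T(U_{t-1})$.
\end{proof}

The second lemma is a routine Chernoff bound, with a truncation for the squares.

\begin{lem}\label{lem:tail}
Let $\xi_1,\dots,\xi_N$ be independent and centered, with $\sum_i\mean\xi_i^4\le NB^2$ and $\mean e^{|\xi_i|/B}\le2$ for all $i$. If $x\ge\max(1,\log N)$ and $4Bx^3\le N$, then with probability at least $1-5e^{-x}$,
\[
\Big|\sum_i\xi_i\Big|\le2(NBx)^{1/2}\qquad\text{and}\qquad\sum_i\xi_i^2\le3NB.
\]
\end{lem}

\begin{proof}
Put $v_i=(\mean\xi_i^4)^{1/2}$. By the Cauchy--Schwarz inequality, $\mean\xi_i^2\le v_i$ and $\sum_iv_i\le NB$. For $|t|\le1/(2B)$, the bound $e^y\le1+y+y^2e^{|y|}/2$ and the Cauchy--Schwarz inequality give
\[
\mean e^{t\xi_i}\le1+\tfrac12t^2v_i\big(\mean e^{|\xi_i|/B}\big)^{1/2}\le e^{t^2v_i}.
\]
The values $t=\pm\{x/(NB)\}^{1/2}$ are admissible, since $4Bx\le N$. By Markov's inequality, the first claim fails with probability at most $2e^{-2x+x}=2e^{-x}$.

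Next let $\tau=2Bx$ and $\zeta_i=\min(\xi_i^2/\tau^2,1)$. Outside an event of probability at most $2Ne^{-2x}\le2e^{-x}$, all $|\xi_i|\le\tau$, so that $\sum_i\xi_i^2=\tau^2\sum_i\zeta_i$. Since $e^y\le1+2y$ on $[0,1]$, we have $\mean\exp(\sum_i\zeta_i)\le\exp(2NB/\tau^2)$. Hence
\[
\prob\Big(\tau^2\sum_i\zeta_i>3NB\Big)\le e^{-NB/\tau^2}=e^{-N/(4Bx^2)}\le e^{-x}.\qedhere
\]
\end{proof}

\section{Proofs of the Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
If the first root does not pass, no further test is run. If it passes, a region is reported, by Lemma~\ref{lem:det}. Both events in (a) therefore equal $\{T([p])>c([p])\}$, and \eqref{eq:dcf} applies. For (b), let $A$ be the union of all the segments and $A_0$ the union of the null ones. A false rejection implies $T(A_0)>c(A)\ge c(A_0)$, and \eqref{eq:dcf} applies to $A_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
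Let $A_k=[p]\setminus\bigcup_{i<k}I_i^*$, a non-random set of size $p_k$. Put $x_k=\gamma\log(p_kn)$ and $\kappa=1+n/m\le1/(1-c_2)$. By Assumptions~\ref{a:ratio} and~\ref{a:dim}, for large $n$ and all $k$,
\[
x_k\ge\max\{1,\log n,\log m,\log(2p_k/\alpha)\},\qquad 4Bx_k^3\le\min(n,m).
\]
For every $k$ and every $j\in A_k$, apply Lemma~\ref{lem:tail} with $x=x_k$ to the centered $j$th column of each sample. All its conclusions hold outside an event of probability at most $\sum_k10p_ke^{-x_k}=\delta_n$. We work outside this event.

For $j\in A_k$, the first conclusion gives
\[
|Z_j-\sqrt n\mu_j|\le2(Bx_k)^{1/2}\{1+(n/m)^{1/2}\}\le(8\kappa Bx_k)^{1/2}.
\]
Centering at the sample mean can only decrease a sum of squares. So, by the second conclusion, $Z_j^e$ is conditionally a centered normal variable with variance at most $3\kappa B$. The normal tail bound yields
\[
\prob_e\Big\{\max_{j\in A_k}|Z_j^e|>(6\kappa Bx_k)^{1/2}\Big\}\le2p_ke^{-x_k}\le\alpha,
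\]
and hence $c(A_k)\le(6\kappa Bx_k)^{1/2}$.

We now show by induction that $U_k\subseteq A_{k+1}$ for $0\le k\le\ell$, which is the assertion. The case $k=0$ is trivial. Suppose that $U_{k-1}\subseteq A_k$, and let $b\subseteq U_{k-1}$ be a block that meets $I_k^*$. By Assumption~\ref{a:signal}, some $j\in b\subseteq A_k$ has $\sqrt n|\mu_j|\ge6(\kappa Bx_k)^{1/2}$. Since $6-\sqrt8>\sqrt6$,
\[
T(b)\ge(6-\sqrt8)(\kappa Bx_k)^{1/2}>c(A_k)\ge c(U_{k-1}).
\]
By Lemma~\ref{lem:det}(i), $b$ is selected. Thus $U_k$ does not meet $I_k^*$, and $U_k\subseteq A_{k+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:jac}]
(a) Suppose that the event of Theorem~\ref{thm:cover} occurs, and that every flank contains a block $b$ for which $E_b$ fails. By the union bound, this has at least the stated probability. By Lemma~\ref{lem:det}(ii), every flank then contains an unselected block. On each side, the interval $\hat I_k\supseteq I_k^*$ can therefore include at most $R_k-1$ blocks beyond those that meet $I_k^*$. The same is true on a side with no flank. So $\hat I_k$ extends beyond $I_k^*$ by at most
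\[
(2^s-1)+(R_k-1)2^s<R_k2^s<D_k
\]
points on each side. It meets no other signal region, so the $\hat I_k$ are distinct. Finally,
\begin{equation}\label{eq:jac}
1-\mathcal J(\hat I_k,I_k^*)=\frac{|\hat I_k\,\triangle\,I_k^*|}{|\hat I_k\cup I_k^*|}\le\frac{2R_k2^s}{L_k}.
\end{equation}

(b) A flank of $I_k^*$ lies within distance $(R_k+1)2^s-1<D_k$ of $I_k^*$, so its $R_k$ blocks are null. By Assumption~\ref{a:dep} and \eqref{eq:dcf}, its term in (a) is at most $C_0\{\lambda(\alpha+\varepsilon_n)\}^{R_k}$.

(c) Let $H=2^{-s}\min_k\min(L_k,D_k)$, and take all $R_k$ equal to $R=\lceil\{H\log(\ell+1)\}^{1/2}\rceil$. By hypothesis, $H\to\infty$, $R/H\to0$ and $R/\log(\ell+1)\to\infty$. Hence $(R+1)2^s\le\min_kD_k$ for large $n$, and $\max_k2R2^s/L_k\to0$. Since $\lambda(\alpha+\varepsilon_n)\to\lambda\alpha<1$, we also have $\ell\{\lambda(\alpha+\varepsilon_n)\}^R\to0$. Now apply (b).
\end{proof}

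\section{Proofs of the Auxiliary Statements}

\begin{proof}[Proof of Proposition~\ref{prop:cost}]
The tree has $p/2^{s-1}-1$ nodes on $\log_2p-s+1$ levels. Each of the $M+1$ searches needs at most one statistic per node and one critical value per level.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:boundary}]
Each $I_k^\circ$ is a nonempty interval that omits fewer than $2^s$ points at each end of $I_k^*$. The $\ell-1$ gaps each contain at least $2^{s+1}$ null points, so $p_k\ge(k-1)2^{s+1}$. Hence $p_k^\circ=p-\sum_{i<k}|I_i^\circ|$ lies between $p_k$ and $2p_k$, and $\log(p_k^\circ n)\le2\log(p_kn)$. The proof of Theorem~\ref{thm:cover} therefore applies to the disjoint intervals $I_k^\circ$, with failure probability at most $\delta_n$. In the proof of Theorem~\ref{thm:jac}, each endpoint of $\hat I_k$ is still within $R_k2^s$ of the corresponding endpoint of $I_k^*$, so \eqref{eq:jac} holds.
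\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dep}]
Under (i), the data columns in $b_1,b_{1+q},b_{1+2q},\dots$ form $\lceil r/q\rceil$ independent groups, because each block has length at least $2^{s-1}$. The bound follows from \eqref{eq:dcf}.

For (ii) we use Theorem~1 of \citet{CDP15}. It states that if $G=(G_1,\dots,G_r)$ is a centered Gaussian vector with $\operatorname{Cov}(G)\preceq q\operatorname{diag}\{\operatorname{Cov}(G_1),\dots,\operatorname{Cov}(G_r)\}$, then
\[
\mean\prod_if_i(G_i)\le\prod_i\{\mean f_i(G_i)^q\}^{1/q}
\]
for nonnegative measurable $f_i$. Let $G_i$ list the centered entries of both data matrices in the columns $b_i$. The covariance condition holds for each observation, and hence for $G$ by independence. Take $f_i$ to be the indicator of $E_{b_i}$ and apply \eqref{eq:dcf}.

If $q$ is fixed, the bound is at most $\rho^r$ for any fixed $\rho\in(\alpha^{1/q},1)$ and large $n$. This implies Assumption~\ref{a:dep}, as noted before the proposition.
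\end{proof}

\end{document}
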